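# Weighted Lattice Climbing: How far is a maximal attack from an optimal one?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The lattice climber attack (LCA) fools a maximal set of classifiers in a randomized mixture. However, the accuracy that it reports can exceed the true robust accuracy by an arbitrarily large factor, even for linear classifiers on a line. In this paper, we ask whether the visiting order can repair this, and we analyze the order obtained by sampling classifiers proportionally to their weights. For convex vulnerability regions in $\mathbb R^d$, and in particular for binary linear classifiers, we show that the worst-case expected factor lies between $d+1$ and $3d+11$. The upper bound is independent of the number of classifiers and of their weights. For arbitrary classifiers whose lattice has $M$ maximal elements, the worst-case factor is exactly $1+H_{M-1}$, where $H_n$ is the harmonic number. Finally, we show that $N$ restarts reduce the factor in the convex setting to $\Theta(1+d/\log N)$, and we give a matching lower bound for every attack based on yes/no tests of joint vulnerability.

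## 1 Introduction

The robustness of a classifier is usually measured by attacking it, so a weak attack makes a defense look better than it is. This happened to finite mixtures of classifiers [14], whose reported robustness dropped when Dbouk and Shanbhag [7] evaluated them with their attack ARC.

Gnecco-Heredia et al. [9] organized the sets of simultaneously vulnerable classifiers into an *adversarial lattice*. Their attack, LCA, visits each classifier once and keeps it if it can be fooled together with those already kept. LCA is *maximal* for binary linear classifiers, while finding an *optimal* attack is NP-hard. The visiting order is left as a parameter, and the effect of restarts is measured experimentally. This leaves a natural question: **by how much can a lattice climb overestimate robust accuracy, if the order is well chosen?**

The closest result that we know is due to Veldt [15]. He showed that the complement of a greedy independent set of a graph, grown in weight-proportional random order, is a 2-approximate vertex cover in expectation. This settles the question when all conflicts between classifiers are pairwise, which for linear classifiers is guaranteed only in dimension one. With equal weights, the same process is the random priority rule of social choice, which Aziz et al. [2] study for the complementary objective of satisfied agents.

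There are also dedicated algorithms for minimizing the number of unsatisfied linear constraints in $d$ variables. Amaldi and Kann [1] obtain ratio $d+1$ by deleting infeasible subsystems. Berman and Karpinski [3] obtain $O(d/\log d)$ for equations by random sampling (see also [12]). We do not improve these polynomial-time ratios. We show that the same orders are reached by the greedy climb, which never revises a decision and for which, to our knowledge, no bound depending only on $d$ was known for any $d\ge2$.

We make three contributions. First, after showing in Section 3 why existing orders and arguments fail, we determine in Section 4.1 the ratio of the weight-proportional order for convex regions, up to a constant factor. Second, in Section 4.2 we find the exact ratio for arbitrary classifiers in terms of the number of maximal elements. Finally, in Section 5 we determine the benefit of restarts. All proofs are in the Supplementary Material.

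## 2 Preliminaries

**Notations.** We write $[m]=\{1,\dots,m\}$, $a_+=\max(a,0)$ and $H_n=\sum_{k=1}^n1/k$. For weights $q_i>0$, let $q(S)=\sum_{i\in S}q_i$. For sets $C\subseteq F$, the *interval* $[C,F]$ is $\{S: C\subseteq S\subseteq F\}$.

**Problem setting.** A mixture predicts with classifier $h_i$ with probability $q_i$, for $i\in[m]$. Fix a labeled point $(x,y)$ and a ball $B_p(x,\epsilon)\subset\mathbb R^d$, with $1\le p\le\infty$. The *vulnerability region* $V_i$ consists of the points of the ball at which $h_i$ does not predict $y$. Define
$$\mathcal K=\Big\{S\subseteq[m]:\ \bigcap_{i\in S}V_i\ne\emptyset\Big\}\cup\{\emptyset\},$$
and call its members *faces*. This is the downward closure of the adversarial lattice of [9], and it has the same maximal elements. Put
$$\mathrm{acc}(S)=q([m]\setminus S),\qquad \mathrm{acc}^*=\min_{S\in\mathcal K}\mathrm{acc}(S).$$
Then $\mathrm{acc}^*$ is the true robust accuracy at $(x,y)$. All ratios below are invariant under scaling of $q$, so we allow unnormalized weights.

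**Climbing the lattice.** LCA starts with an empty pool $A$ and visits the indices in some order. It *accepts* $i$ into the pool if $A\cup\{i\}\in\mathcal K$, and *rejects* it otherwise. The final pool $A_\infty$ is a maximal face. A point that fools its members therefore fools no other classifier, and the reported accuracy is $Z=\mathrm{acc}(A_\infty)$.

We assume throughout that membership in $\mathcal K$ is tested exactly. For binary linear classifiers, this is a convex feasibility problem. For neural networks, our results describe only the loss caused by the climb, and not the loss caused by an imperfect inner attack.

## 3 Failures of existing orders and arguments

### 3.1 Decreasing weights and uniform permutations

Two orders are suggested in [9], following [7,8]. Both fail on the ball $[-1,1]$, against linear classifiers with
$$V_1=[-1,-\tfrac12],\qquad V_2=\dots=V_m=[\tfrac12,1].$$

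With $q_1=1+\delta$ and all other weights equal to $1$, the order of decreasing weights reports $m-1$, although $\mathrm{acc}^*\le1+\delta$. With $m=2$ and weights $(\delta,1)$, a uniform permutation reports at least $1/2$ on average, although $\mathrm{acc}^*\le\delta$. This motivates a quantitative companion to maximality.

**Definition 1 (Ratio of an attack).** The *ratio* of an attack on a class of instances is the least $\rho$ such that $\mathbb E[Z]\le\rho\cdot\mathrm{acc}^*$ on every instance of the class.

A bound on the ratio holds at every labeled point, so it also holds for the robust accuracy averaged over a dataset.

### 3.2 Small conflicts are not enough

By Helly's theorem, a minimal non-face has at most $d+1$ elements when the regions are convex. One might hope that Veldt's theorem extends from conflicts of size two to conflicts of bounded size. It already fails for size three.

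Take indices $v,a_1,b_1,\dots,a_n,b_n$ of weight $1$, with $n=k^2$ and minimal non-faces $\{v,a_i,b_i\}$. Then $\mathrm{acc}^*=1$. In a random order, $v$ is among the first $k$ indices with probability $k/(2n+1)$. Given this, a complete pair precedes it with probability at most $\binom{k-1}{2}/(2n-1)\le1/2$. If none does, then $v$ is accepted and $Z=n$. Thus $\mathbb E[Z]\ge\sqrt n/6$, and a bound in terms of $d$ must use more geometry than Helly's theorem.

## 4 Weighted lattice climbing

We run LCA in the order that Veldt [15] uses for graphs. This requires no additional tests.

> **Algorithm 1: Weighted LCA**
>
> 1. Set $A=\emptyset$ and $U=[m]$.
> 2. While $U\neq\emptyset$, draw $i\in U$ with probability $q_i/q(U)$ and remove it from $U$. If $A\cup\{i\}\in\mathcal K$, add $i$ to $A$.
> 3. Return a point of the ball that fools every classifier in $A$.

It is convenient to run the algorithm in continuous time. Give each index $i$ an independent Poisson clock of rate $q_i$, and test $i$ whenever its clock rings. The first rings occur in the order of Algorithm 1, and later rings change nothing. For $G\subseteq[m]$, let $T_G$ be the first time at which a member of $G$ is rejected, with $T_G=\infty$ if this never happens. Let $\sigma=T_{[m]}$ be the time of the first rejection.

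Our first lemma charges the loss to the first wrong step of the climb. For an index $v$ with $V_v\ne\emptyset$, the *run inside $v$* is the climb on $[m]\setminus\{v\}$ with the same clocks and with regions $V_i\cap V_v$.

**Lemma 1 (First wrong step).** *Let $G$ be an optimal face. For $v\notin G$ with $V_v\neq\emptyset$, let $A^v$ be the final pool of the run inside $v$, and let $T^v$ be the value of $T_G$ in that run. For every function $\Phi\ge0$ on maximal faces with $\Phi(G)=0$,*
$$\mathbb E[\Phi(A_\infty)]\le\sum_{v}q_v\,\mathbb E\big[T^v\,\Phi(A^v\cup\{v\})\big].$$

The weights in this sum add up to at most $\mathrm{acc}^*$. It remains to bound the product of the time during which a wrong step is available and the damage that it causes.

### 4.1 Binary linear classifiers and convex regions

Vulnerability regions are convex for binary linear classifiers. They are also convex for multiclass linear classifiers if "fooled" means that a fixed target class is predicted. In these cases, a long initial period without rejection forces a small *final* accuracy, even though the climb goes on making irrevocable choices afterwards.

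**Lemma 2 (Late rejections are cheap).** *Suppose that the regions are convex subsets of $\mathbb R^d$. Let $G\subseteq[m]$ be any set and let $\eta\ge q([m]\setminus G)$. For all $t>0$ and $0<\alpha<1$,*
$$\mathbb E\big[\mathbf 1\{T_G>t\}\,e^{(1-\alpha)tZ}\big]\le\Lambda(\alpha)^d\,e^{\eta t}\,\mathbb P(\sigma>\alpha t),$$
*where $\Lambda(\alpha)=\alpha^{-1}(1-\alpha)^{-(1-\alpha)/\alpha}$. In particular, $\Lambda(\frac12)=4$ and $\Lambda(\alpha)\le e/\alpha$.*

The two lemmas give our main result (full proof in Appendix A.3).

**Theorem 1 (The ratio is linear in the dimension).** *If the vulnerability regions are convex subsets of $\mathbb R^d$, then, for every $m$ and all weights, Algorithm 1 satisfies*
$$\mathbb E[Z]\le(3d+11)\,\mathrm{acc}^*.$$
*Conversely, its ratio on binary linear classifiers in $\mathbb R^d$ is at least $d+1$, for every $d\ge1$, $p$ and $\epsilon>0$.*

For binary linear classifiers, $d$ can be replaced in the upper bound by the rank of the normal vectors, since projecting the ball onto their span preserves $\mathcal K$. For uniform mixtures, the theorem applies to the uniform permutations used in the restart experiments of [9].

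### 4.2 Multiclass and arbitrary classifiers

Without convexity, the worst-case ratio can be computed exactly in terms of the top of the lattice (full proof in Appendix A.4).

**Theorem 2 (Exact ratio for arbitrary lattices).** *If $\mathcal K$ has $M$ maximal faces, then Algorithm 1 satisfies*
$$\mathbb E[Z]\le(1+H_{M-1})\,\mathrm{acc}^*.$$
*For every $M\ge2$ the constant is best possible, already for untargeted attacks on $M$ three-class linear classifiers in dimension one.*

Thus, in fixed dimension, the ratio is bounded for two classes and unbounded for three.

The growth is only logarithmic. The predictions of $m$ linear classifiers with $K$ classes depend on the signs of $n=m\binom K2$ affine functions. These take at most $\sum_{k\le d}2^k\binom nk\le(mK^2)^d$ sign patterns, so Theorem 2 gives ratio at most $2+d\ln(mK^2)$. For fixed $d$ and $K\ge3$, the ratio is therefore $\Theta(\log m)$.

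## 5 The impact of restarts

We now keep the best of $N$ independent runs. We compare this with an arbitrary *$Q$-test attack*: a randomized procedure that knows the weights, adaptively asks at most $Q$ yes/no questions of the form "is $S\in\mathcal K$?", and outputs a face.

**Theorem 3 (Restarts).** *Let $d\ge1$ and $N\ge2$.*

*(i) For convex regions in $\mathbb R^d$ and $0<\alpha<1$, with probability at least $1-e^{-\sqrt N/2}$ the best of $N$ runs satisfies*
$$Z\le\frac1{1-\alpha}\Big(1+\frac{2d\ln(2e/\alpha)}{\ln N}\Big)\mathrm{acc}^*.$$
*For $\alpha=\frac12$, this is at most $(2+10d/\ln N)\,\mathrm{acc}^*$.*

*(ii) There is a mixture of binary linear classifiers in $\mathbb R^d$, with $\mathrm{acc}^*>0$, on which with probability at least $\frac12$ all $N$ runs satisfy $Z\ge\frac{d}{8\ln(2N)}\,\mathrm{acc}^*$.*

*(iii) For every $Q$-test attack, there is a uniform mixture of $2d$ classifiers with convex regions in $\mathbb R^d$ and $\mathrm{acc}^*>0$, on which with probability at least $\frac12$ the output $S$ satisfies*
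$$\mathrm{acc}(S)\ge\frac{d}{\lceil2\ln(2Q+2)\rceil}\,\mathrm{acc}^*.$$

The $N$ runs use $Nm$ tests, and $\ln(Nm)\le2\ln N$ when $N\ge m$. In this range, backtracking, local search or any other use of the same number of yes/no tests improves the worst case for convex regions by at most a constant factor.

Moreover, let $0<\delta\le1$. Taking $\alpha=\delta/4$ in (i) shows that $N\ge(8e/\delta)^{8d/\delta}$ restarts reach $(1+\delta)\,\mathrm{acc}^*$ with high probability, however many classifiers there are.

## 6 Conclusions and future work

Sampling the visiting order from the mixture itself turns maximality into a quantitative guarantee. The resulting ratio is $\Theta(d)$ for convex regions and exactly $1+H_{M-1}$ in general. The lower bounds also show that, in high dimension, a maximal attack can greatly overestimate robustness even after many restarts.

The exact ratio for binary linear classifiers remains open for $d\ge2$. It equals $2$ for $d=1$, by [15] and Theorem 1. Another open problem is to account for an inner attack that sometimes fails, as happens with neural networks.

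# Supplementary Material

## A Proofs

Let $\tau_i$ be the first ring of clock $i$, let $X_t=\{i:\tau_i\le t\}$, and let $A_t$ be the pool at time $t$. Note that $\sigma>t$ if and only if $X_t\in\mathcal K$.

### A.1 Proof of Lemma 1

Weights are positive, so $G$ is maximal and $G\cup\{v\}\notin\mathcal K$. The run inside $v$ must therefore reject a member of $G$, which gives $T^v\le\max_{i\in G}\tau_i<\infty$.

If no index outside $G$ is accepted, then $A_\infty=G$ and $\Phi(A_\infty)=0$. Otherwise, let $v$ be the first such index to be accepted. This happens at time $\tau_v$.

We use the standard fact that moving an accepted element to the front does not change a greedy run. Indeed, by induction on the rings, the original run and the run inside $v$ make the same decisions before $\tau_v$:

- If the original run accepts $i$ into a pool $A$, then $A\cup\{i,v\}\subseteq A_{\tau_v}$ is a face.
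- If it rejects $i$, then $A\cup\{i\}$ is not a face, and neither is $A\cup\{i,v\}$.

After $\tau_v$ the two runs perform identical tests, so $A_\infty=A^v\cup\{v\}$. Before $\tau_v$ the pool lies in $G$, so no member of $G$ is rejected and $\tau_v<T^v$. Hence
$$\Phi(A_\infty)\le\sum_v\mathbf 1\{\tau_v<T^v\}\,\Phi(A^v\cup\{v\}).$$
The pair $(T^v,A^v)$ does not depend on clock $v$. Given the other clocks, the event $\tau_v<T^v$ has probability $1-e^{-q_vT^v}\le q_vT^v$. ∎

### A.2 Proof of Lemma 2

Convexity is used only through the following result.

**Wegner's theorem** ([13]; see [11, Section 2]). *The intersecting subfamilies of a finite family of convex sets in $\mathbb R^d$ form a $d$-collapsible complex. That is, the complex can be emptied by repeatedly choosing a face $C$ with $|C|\le d$ that lies in a unique maximal face $F$, and deleting all faces containing $C$.*

Each step deletes exactly the interval $[C,F]$. Thus $\mathcal K$ is a disjoint union of intervals $[C,F]$ with $|C|\le d$. If the empty face is left over, we add the interval $[\emptyset,\emptyset]$. Fix such a partition.

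Put $s=\alpha t$. For $u\ge0$, define the set of blocked indices and its weight,
$$R_u=\{i:A_u\cup\{i\}\notin\mathcal K\},\qquad r(u)=q(R_u).$$
Once all clocks have rung, $r(u)=Z$. For $u\ge t$, let
$$J(u)=\int_t^ur(w)\,dw,\qquad \Psi(u)=(u-s)\,r(u)-J(u).$$

*Step 1: one interval.* Fix $u\ge t$ and an interval $[C,F]$ of the partition, and put $c=\mathrm{acc}(F)$. Define the set of *watched* indices at time $w$ by
$$W_w=\begin{cases}G\setminus F,&w\le t,\\ ([m]\setminus F)\setminus R_{w-},&w>t.\end{cases}$$
Set
$$L_w=\mathbf 1\{\text{no index rings while watched during }(0,w]\}\,\exp\Big(\int_0^wq(W_{w'})\,dw'\Big).$$
If $N_i$ counts the rings of clock $i$, then
$$dL_w=-L_{w-}\sum_{i\in W_w}\big(dN_i(w)-q_i\,dw\big).$$
The set $W_w$ is predictable and disjoint from $F$, and $L$ is bounded on $[0,u]$. So $L$ is a martingale of mean one, even if all clocks of $F$ are revealed at time zero. Since $C\subseteq F$,
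$$\mathbb E[\mathbf 1\{C\subseteq X_u\}L_u]=\mathbb P(C\subseteq X_u).\tag{1}$$

Consider the event that $T_G>t$ and $A_u\in[C,F]$. On this event, $C\subseteq X_u$. No watched index rings by time $u$, because it would be accepted and it lies outside $F$. Also $R_w\cap F=\emptyset$ for $w\le u$, because $A_w\subseteq F\in\mathcal K$. In particular, $r(u)\le c$. Therefore, on this event,
$$\ln L_u\ge t(c-\eta)+(u-t)c-J(u)\ge sc-\eta t+\Psi(u).$$
With (1), we obtain
$$\mathbb E\big[\mathbf 1\{T_G>t,\ A_u\in[C,F]\}\,e^{\Psi(u)}\big]\le e^{\eta t}\,e^{-sc}\,\mathbb P(C\subseteq X_u).\tag{2}$$

*Step 2: summing over intervals.* We compare with the smaller sample $X_s$, a device from geometric random sampling [5,6]. By concavity, $1-e^{-uq_i}\le(u/s)(1-e^{-sq_i})$. Since $|C|\le d$ and $e^{-sc}=\mathbb P(X_s\subseteq F)$, independence of the clocks gives
$$e^{-sc}\,\mathbb P(C\subseteq X_u)\le(u/s)^d\,\mathbb P(X_s\in[C,F]).$$
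The intervals partition $\mathcal K$, so summing (2) yields, for every $u\ge t$,
$$\mathbb E\big[\mathbf 1\{T_G>t\}\,(s/u)^d\,e^{\Psi(u)}\big]\le e^{\eta t}\,\mathbb P(\sigma>s).\tag{3}$$

*Step 3: averaging over all later times.* Let $\nu$ be the probability measure on $[t,\infty)$ with density $(t-s)/(u-s)^2$. The function $J(u)/(u-s)$ vanishes at $t$ and tends to $Z$ at infinity. It is locally Lipschitz, with derivative $\Psi(u)/(u-s)^2$ almost everywhere. Hence
$$(t-s)Z=\int\Psi\,d\nu .$$
Integration by parts gives
$$\int\ln\frac us\,d\nu(u)=\ln\frac ts+\int_t^\infty\frac{t-s}{u(u-s)}\,du=\ln\frac ts+\frac{t-s}{s}\ln\frac t{t-s}=\ln\Lambda(\alpha).$$
By Jensen's inequality,
$$\Lambda(\alpha)^{-d}e^{(t-s)Z}\le\int(s/u)^de^{\Psi(u)}\,d\nu(u).$$
Multiplying by $\mathbf 1\{T_G>t\}$, taking expectations and applying (3) proves the inequality. Finally, $\ln\frac t{t-s}\le\frac s{t-s}$ shows that $\Lambda(\alpha)\le e/\alpha$. ∎

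### A.3 Proof of Theorem 1

**Upper bound.** Let $G$ be optimal and put $\eta=\mathrm{acc}^*$. Fix $v$ as in Lemma 1. Until the last paragraph of this part, $Z$, $\sigma$ and $T=T_G$ refer to the run inside $v$. Its regions are convex, its indices outside $G$ weigh at most $\eta$, and $0<\sigma\le T\le\max_{i\in G}\tau_i$. We claim that
$$\mathbb E[T\,(Z-2\eta)_+]\le3d+9.\tag{4}$$

Put $Y=Z/2-\eta$ and $\mu=\mathbb E[\sigma]$. Lemma 2 with $\alpha=\frac12$ reads
$$\mathbb E[\mathbf 1\{T>t\}e^{tY}]\le4^d\,\mathbb P(\sigma>t/2).$$
Let $g(a)=\int_0^1e^{aw}dw$. This function is positive, increasing and log-convex, with $g(0)=1$. Integrating the last inequality over $t>0$ gives $\mathbb E[T\,g(TY)]\le2\cdot4^d\mu$. Put $\xi=TY_+$. Since $\sigma\le T$ and $g(\xi)\le1+g(TY)$,
$$\mathbb E[\sigma\,g(\xi)]\le(2\cdot4^d+1)\mu\le\tfrac94\,4^d\mu.\tag{5}$$

Next we show that $\sigma$ is rarely much smaller than its mean, by the argument behind the existence of thresholds [4]. If $\sigma>kt$, then the indices ringing in each of $k$ disjoint periods of length $t$ form a face. So $\mathbb P(\sigma>kt)\le\mathbb P(\sigma>t)^k$, and
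$$\mu\le t\sum_{k\ge0}\mathbb P(\sigma>t)^k=\frac t{\mathbb P(\sigma\le t)}.$$
Thus $\mathbb P(\ln(\mu/\sigma)\ge a)\le e^{-a}$, and $\mathbb E[\ln(\mu/\sigma)]\le1$. Using Jensen's inequality twice, together with (5),
$$\ln g(\mathbb E\xi)\le\mathbb E\ln g(\xi)=\mathbb E\ln\frac{\sigma g(\xi)}\mu+\mathbb E\ln\frac\mu\sigma\le d\ln4+\ln\tfrac94+1.$$
Also $g(a)\ge\int_{6/7}^1e^{aw}dw\ge\frac17e^{13a/14}$, again by Jensen's inequality. Hence
$$\mathbb E\xi\le\tfrac{14}{13}\big(d\ln4+\ln\tfrac{63}4+1\big)\le1.5\,d+4.5,$$
which is (4).

We return to the original run. Lemma 1 with $\Phi(F)=(\mathrm{acc}(F)-2\eta)_+$ gives
$$\mathbb E[Z]\le2\eta+(3d+9)\sum_{v\notin G}q_v=(3d+11)\eta.$$

**Lower bound.** For $z\in\mathbb R^d$, define the monic polynomial $P_z(w)=w^{d-1}+\sum_{j=1}^{d-1}z_jw^{j-1}$. Let $n\ge4d$ be even. We use the following binary linear classifiers:

- Classifier $i\in[n]$ has weight $1/n$ and is fooled when $(-1)^iP_z(i)+z_d\ge0$.
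- Classifier $v$ has weight $\delta$ and is fooled when $z_d\le-\gamma$.

The set $[n]$ can be fooled by taking $z_d$ large. For $\gamma>0$ small enough and every $S\subseteq[n]$, the set $S\cup\{v\}$ can be fooled exactly when some monic polynomial of degree $d-1$ has strict sign $(-1)^i$ at every $i\in S$. Choose a ball containing a solution of every solvable subsystem, then translate and rescale it to $B_p(x,\epsilon)$. We obtain $\mathrm{acc}^*\le\delta$ and the following description of the faces.

> $(\ast)$ $S\cup\{v\}$ is a face if and only if the signs $(-1)^i$, listed for $i\in S$ in increasing order and followed by $+$, change at most $d-1$ times.

Indeed, each change forces a root. Conversely, we can place one root at each change and the remaining roots at $0$.

By $(\ast)$, a face containing $v$ contains at most $d-1$ of the pairs $\{1,2\},\{3,4\},\dots$. In particular, $\mathrm{acc}^*>0$. If $v$ is accepted, then $Z\ge\frac12-\frac dn$. If it is rejected, then $Z=\delta$. Therefore
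$$\frac{\mathbb E[Z]}{\mathrm{acc}^*}\ge1+\frac{\mathbb P(v\text{ accepted})}\delta\Big(\frac12-\frac dn-\delta\Big).\tag{6}$$

Let $\pi_{n,k}$ be the fraction of $k$-subsets of $[n]$ that form a face with $v$. For fixed $k<n$, as $\delta\to0$, exactly $k$ indices precede $v$ with probability at least $(1-o(1))\delta$. Given this, they form a uniform $k$-subset, and all of them are accepted. Thus
$$\liminf_{\delta\to0}\ \mathbb P(v\text{ accepted})/\delta\ge\sum_{k=0}^{n-1}\pi_{n,k}.$$

Now fix $k$ and let $n\to\infty$. With probability tending to one, the $k$ indices lie in distinct pairs, and given this their signs are independent and uniform. So $\pi_{n,k}\to\mathbb P(\mathrm{Bin}(k,\frac12)\le d-1)$. These limits sum to $2d$, the expected number of fair coin tosses needed to see $d$ heads. By Fatou's lemma and (6), the ratio is at least $1+d$. ∎

### A.4 Proof of Theorem 2

**Upper bound.** Let $G$ be optimal and put $\Phi(F)=q(G\setminus F)$, so that $Z\le\mathrm{acc}^*+\Phi(A_\infty)$. For each of the $M-1$ maximal faces $F\ne G$, the set $G\setminus F$ is nonempty, and
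$$E_F=q(G\setminus F)\min_{i\in G\setminus F}\tau_i$$
is exponential with mean one. If $A^v\cup\{v\}=F$, then the run inside $v$ rejects every member of $G\setminus F$, so $T^v\,\Phi(F)\le E_F$.

The events $\{E_F\le a\}$ are decreasing in the independent variables $\tau_i$. Harris's inequality [10] states that the probability of an intersection of such events is at least the product of their probabilities. Hence
$$\mathbb E\big[\max_FE_F\big]\le\int_0^\infty\big(1-(1-e^{-a})^{M-1}\big)\,da=H_{M-1}.$$
Lemma 1 now gives $\mathbb E[\Phi(A_\infty)]\le H_{M-1}\,\mathrm{acc}^*$.

**Tightness.** Let $n=M-1$ and take the ball $[-1,1]$. For $i\in[n]$, put $a_i=\frac{i-1}n-\frac1{4n}$ and $b_i=\frac in+\frac1{4n}$. Let $h_i$ have weight $1$ and scores $(0,\ a_i-z,\ z-b_i)$, where the first class is the true one. It is correct between $a_i$ and $b_i$ and wrong outside. Add a linear classifier $v$ of weight $\delta<1$ that is correct for $z<0$ and wrong for $z>0$. Tie-breaking does not affect what follows.

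The point $-1$ fools all of $[n]$. The open intervals $(a_i,b_i)$ cover $[0,1]$, and the midpoint of the $i$-th one fools every classifier except $h_i$. The maximal faces are therefore $[n]$ and the $n$ sets $\{v\}\cup([n]\setminus\{i\})$, and $\mathrm{acc}^*=\delta$.

We have $Z=\delta$ if $v$ is visited last, and $Z=1$ otherwise. The first case has probability
$$\prod_{k=1}^n\frac k{k+\delta}=1-\delta H_n+O(\delta^2).$$
So $\mathbb E[Z]/\mathrm{acc}^*\to1+H_n$ as $\delta\to0$. ∎

### A.5 Proof of Theorem 3

**(i)** Let $G$ be optimal and put $\eta=\mathrm{acc}^*$. If $\eta=0$, every run is optimal. Otherwise, as in [3,12], we wait for a run whose initial sample lies in $G$. Put
$$t=\frac{\ln N}{2\eta},\qquad \zeta=\frac{\eta t+d\ln(2e/\alpha)}{(1-\alpha)t},$$
so that $\zeta$ is the claimed bound. We have $\mathbb P(\sigma>t)\ge\mathbb P(X_t\subseteq G)=e^{-\eta t}$.

Apply Lemma 2 to the set $[m]$, whose complement has weight zero. By Markov's inequality,
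$$\mathbb P(\sigma>t,\ Z>\zeta)\le(e/\alpha)^de^{-(1-\alpha)t\zeta}\le\tfrac12e^{-\eta t}.$$
One run therefore satisfies $Z\le\zeta$ with probability at least $\frac12e^{-\eta t}=1/(2\sqrt N)$. All $N$ runs fail with probability at most $e^{-\sqrt N/2}$.

**(ii)** We may assume that $\ln(2N)\le d$, since otherwise the claimed factor is below one. Use the mixture from the lower bound in Appendix A.3, with
$$\delta=(2N)^{1/d}-1\le2\ln(2N)/d.$$
By $(\ast)$, $v$ is accepted whenever it is among the first $d$ indices visited, and then $Z\ge\frac12-\frac dn\ge\frac14$. It fails to be among them with probability at most $(1+\delta)^{-d}=1/(2N)$. With probability at least $\frac12$, all runs therefore have
$$Z/\mathrm{acc}^*\ge\frac1{4\delta}\ge\frac d{8\ln(2N)}.$$

**(iii)** Let $k=\lceil2\ln(2Q+2)\rceil$. We may assume that $k<d$. Give $2d$ indices weight $1$, and draw a uniformly random set $G\subseteq[2d]$ of size $2d-k$.

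Take vectors $\theta_1,\dots,\theta_{2d}\in\mathbb R^d$, any $d$ of which are linearly independent. Let $V_i$ be the part of the hyperplane $\theta_i^\top z=b_i$ inside a large ball, rescaled as before, where $b_i=0$ for $i\in G$ and the other $b_i$ are generic. Sufficiently thin slabs around these hyperplanes would give the same faces.

Any $d$ of the hyperplanes meet. Among $d+1$ of the vectors there is a linear relation $\sum\lambda_i\theta_i=0$, unique up to scale, with all $\lambda_i\neq0$. The corresponding hyperplanes meet exactly when $\sum\lambda_ib_i=0$, which by genericity means that all their indices lie in $G$. Thus
$$\mathcal K=\{S:|S|\le d\ \text{ or }\ S\subseteq G\},\qquad \mathrm{acc}^*=k.$$

Fix the random choices of the attack, and run it with the answers "yes if and only if $|S|\le d$". This produces at most $Q$ queries and one output, none of which depends on $G$. A fixed set of size greater than $d$ lies in $G$ with probability at most
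$$\Big(1-\frac k{2d}\Big)^{d}\le e^{-k/2}\le\frac1{2Q+2}.$$
With probability at least $\frac12$, this happens to none of these sets. In that case the true run receives the same answers and gives the same output $S$. Since $S$ is a face, $|S|\le d$, and so $\mathrm{acc}(S)\ge d=(d/k)\,\mathrm{acc}^*$.

Averaging over the random choices of the attack gives a fixed $G$ for which this holds with probability at least $\frac12$. ∎
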